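# Limits of quantum transformers: large-vocabulary generation takes $N^{3/2}$ time under non-uniform QSETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum search lowers the cost of running a $k$-layer transformer over $N$ tokens from about $kN^2$ to about $kN^{3/2}$. We prove that this is optimal for autoregressive generation, assuming that no family of quantum circuits improves Grover's exponent for satisfiability (the non-uniform quantum strong exponential time hypothesis, QSETH). For every $\epsilon>0$, generating $N$ tokens takes more than $kN^{3/2-\epsilon}$ steps, even with quantum random-access memory, polylogarithmic width, and a constant error allowed in every attention output. The hard models have an embedding table of polynomial size, which is part of the input and is also consulted between layers when $k>1$. When tokens arrive one at a time, one attention head without a table already needs $N^{3/2-\epsilon}$ steps. The main tool is a composition theorem for quantum running time: hard search problems that are revealed one after another cannot be amortized.

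## I. Introduction

A transformer [1] produces text one token at a time, and each new token attends to all earlier ones. A text of length $N$ therefore costs about $N^2$ operations per layer. Under the strong exponential time hypothesis (SETH), classical algorithms cannot avoid the quadratic cost of attention [2–4], and they cannot share it among layers [5].

Quantum computers do better. Guo *et al.* [6] implemented every block of a transformer by quantum linear algebra. Under norm assumptions, they obtained the complexity $\widetilde O(\sqrt N d)$ for one output of one layer of width $d$, and $\widetilde O(kN^{3/2}d)$ for $k$ layers. The second bound comes from repeating a quantum subroutine for every token and layer, and they asked whether a more efficient method exists. Other quantum algorithms for attention reach the same exponent $3/2$ [7, 8]. There is room for a large improvement, since a quadratic speedup of the whole computation would give linear time.

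The two usual lower-bound methods both stop at linear time. Query complexity stops there because inference reads only $O(N)$ vectors per layer. The other method is a reduction from QSETH, which says that satisfiability on $n$ variables needs quantum time about $2^{n/2}$ [9, 10]. In the standard reduction one call to a transformer examines $N^2$ assignments. Grover search over such calls then shows only that a call costs $N$. Known bounds above the square root of the classical time, such as $N^{3/2}$ for edit distance, use stronger hypotheses about counting or other properties of truth tables [10, 11].

In this work, we obtain the exponent $3/2$ from the non-uniform hardness of satisfiability alone. We let a transformer follow a chain of formulas, in which the solution of each formula tells it where to find the next. We then cut a hypothetical fast inference algorithm into short time segments, and turn a segment into a satisfiability test. The resulting bound is tight in the depth and in the sequence length.

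Chains of oracle calls are known to resist quantum speedup [12, 13]. Those results count queries, whereas we must count the computation between queries. Classical non-amortization theorems are known for certain algebraic problems [14], through their self-reducibility. Our composition theorem uses only that solutions can be checked.

## II. Results

We consider a decoder-only transformer with ordinary softmax attention. Its parameters are the input of the algorithm and can be read in superposition. The algorithm may use a polynomial amount of quantum random-access memory. It may make an error of $1/4$ in every coordinate of every attention output, where value vectors have entries in $[-1,1]$.

**Theorem 1** (Cost of generation, informal). *Assume non-uniform QSETH, and let $\epsilon>0$. Consider $k$-layer transformers of polylogarithmic width with an embedding table of polynomial size, which may also be consulted between layers. For $k\le\mathrm{poly}(N)$ and $2\le T\le N$, no quantum algorithm generates $T$ tokens after a prompt of length about $N$ in time $kTN^{1/2-\epsilon}$.*

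The bound already applies to computing the last token. It also applies to sampling the text approximately. For $k=1$ the hard model consists of an embedding, one attention head and a residual connection.

### A. Composition of quantum running times

A *chain* is a table that holds $L$ formulas on $n$ variables, each with one solution. The address of each formula consists of a random tag, stored with the previous formula, and the solution of the previous formula. Grover search reaches the end in time about $L\,2^{n/2}$.

**Theorem 2** (Composition, informal). *Assume non-uniform QSETH, and let $\epsilon>0$. For formulas of sufficiently large constant clause width and $2\le L\le2^{O(n)}$, reaching the end of a chain takes quantum time at least $L\,2^{(1/2-\epsilon)n}$.*

Every formula is given explicitly, so $L$ queries suffice to follow the chain. The theorem bounds the number of gates. It covers algorithms that stay coherent throughout, and algorithms that start on later formulas before they have finished earlier ones.

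### B. Streaming attention

The large table prevents an algorithm from seeing future tokens early. If the tokens come from outside, no table is needed.

**Theorem 3** (Streaming, informal). *Assume non-uniform QSETH, and let $\epsilon>0$. Suppose that a quantum algorithm preprocesses $N$ embedded tokens in polynomial time. It then receives $N$ more, and returns each attention output before it sees the next token. For one head of polylogarithmic width, this second phase takes total time at least $N^{3/2-\epsilon}$.*

Thus no polynomial-time quantum encoding of the key–value cache improves the exponent of Grover search over the cache, even in amortized time.

### C. Runtime and speedup

Standard quantum sampling matches these bounds. The table gives the cost of generating $N$ tokens with one layer of polylogarithmic width, a polynomial vocabulary and constant accuracy.

| Computer | Upper bound | Lower bound | Hypothesis |
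|---|---|---|---|
| Classical | $\widetilde O(N^2)$ | $N^{2-\epsilon}$ | randomized SETH |
| Quantum | $\widetilde O(N^{3/2})$ | $N^{3/2-\epsilon}$ | non-uniform QSETH |

The quantum lower bound is the new entry. Under the two hypotheses, the worst-case speedup for this task is exactly a power $4/3$.

## III. Discussion

The algorithm of Ref. [6] measures after every token and layer. One might expect to gain by keeping the computation coherent for longer. For generation in the setting of Theorem 1, this cannot improve the exponent of $k$ or of $N$.

The result has the following limits. The hypothesis concerns circuit families, so it is formally stronger than QSETH for uniform algorithms. Theorem 1 uses a table larger than the running time and does not grant free preprocessing of that table. We do not determine the optimal dependence on the width.

Finally, we do not settle the cost of a single forward pass over a sequence that is known in advance. Theorem 3 covers algorithms that process such a sequence in order, but a general algorithm may treat a whole layer as one batch. That form of the question in Ref. [6] remains open under QSETH.

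## IV. Methods

Complete proofs are in the Supplementary Material.

### A. Hardness with a quantum memory

We first show that, on a suitable distribution of formulas, a one-sided test of time $\tau$ certifies satisfiability with amplitude at most about $\tau/2^{n/2}$. This holds even when the test starts from a state that was expensive to prepare.

The distribution comes from the minimax theorem with sparse strategies [15]. To absorb the preparation cost, we embed the formulas in a much larger instance, as in classical lower bounds for data structures [16]. The prepared state cannot be copied, and reflecting about it is slow. We therefore use two nested amplifications, of which only the outer one reflects about that state.

### B. Proof sketch of Theorem 2

We measure progress by the last link on which the state of the algorithm depends. To bound the progress of a time segment, we interfere two runs of it, one with a link erased. This resembles the double-sided one-way-to-hiding argument [17]. If the formula guarding the link were unsatisfiable, the runs would be identical. Their difference is therefore a one-sided test, and its amplitude is small.

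This amplitude is still too large to sum over all segments. The main step is to square it, at the price of allowing $n$ times as much progress. A long advance either lies almost entirely in one half of the segment, or needs an unlikely event in both halves. A constant number of squarings makes the total error negligible.

### C. Following a chain with attention

The prompt lists all $N=2^n$ assignments. Each key records the clauses that an assignment violates, and each query records the clauses of a formula, as in Williams's reduction [18]. Attention then returns the solution. The solution becomes part of the next token, whose embedding is the next formula.

## References

1. A. Vaswani *et al.*, Attention is all you need, NeurIPS (2017).
2. F. Duman Keles, P. M. Wijewardena, and C. Hegde, On the computational complexity of self-attention, ALT (2023).
3. J. Alman and Z. Song, Fast attention requires bounded entries, NeurIPS (2023).
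4. L. Haverbeck *et al.*, Efficiently approximating attention is hard, arXiv:2609.37261.
5. B. Saha, Y. Xu, C. Ye, and H. Yu, On the computational hardness of transformers, arXiv:2603.11332.
6. N. Guo *et al.*, Quantum Transformer: Accelerating model inference via quantum linear algebra, arXiv:2402.16714.
7. Y. Gao, Z. Song, X. Yang, and R. Zhang, Fast quantum algorithm for attention computation, arXiv:2307.08045.
8. Quantum search-assisted sampled attention: Paid classical access, batched coherent evaluation, and complexity bounds, arXiv:2612.38629.
9. S. Aaronson, N.-H. Chia, H.-H. Lin, C. Wang, and R. Zhang, On the quantum complexity of closest pair and related problems, CCC (2020).
10. H. Buhrman, S. Patro, and F. Speelman, A framework of quantum strong exponential-time hypotheses, STACS (2021).
11. Y. Chen, Y. Chen, R. Kumar, S. Patro, and F. Speelman, QSETH strikes again, arXiv:2309.16431.
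12. Y. Ozhigov, Quantum computer can not speed up iterated applications of a black box, quant-ph/9712051.
13. K.-M. Chung, S. Fehr, Y.-H. Huang, and T.-N. Liao, On the compressed-oracle technique, and post-quantum security of proofs of sequential work, Eurocrypt (2021).
14. M. Ball, A. Rosen, M. Sabin, and P. N. Vasudevan, Proofs of work from worst-case assumptions, Crypto (2018).
15. R. Lipton and N. Young, Simple strategies for large zero-sum games with applications to complexity theory, STOC (1994).
16. A. Abboud and V. Vassilevska Williams, Popular conjectures imply strong lower bounds for dynamic problems, FOCS (2014).
17. N. Bindel, M. Hamburg, K. Hövelmanns, A. Hülsing, and E. Persichetti, Tighter proofs of CCA security in the quantum random oracle model, TCC (2019).
18. R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, Theor. Comput. Sci. 348 (2005).
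19. G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. 305 (2002).
20. A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, STOC (2019).
21. A. Childs and N. Wiebe, Hamiltonian simulation using linear combinations of unitary operations, Quantum Inf. Comput. 12 (2012).
22. C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi, The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs, J. Comput. Syst. Sci. 74 (2008).
23. C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. 26 (1997).
24. C. Dürr and P. Høyer, A quantum algorithm for finding the minimum, quant-ph/9607014.
25. G. Lample *et al.*, Large memory layers with product keys, NeurIPS (2019).

---

# Supplementary Material

## I. Preliminary

### A. Notation

Throughout, $N=2^n$. A *formula* is a $\kappa$-CNF on $n$ variables. We identify it with its indicator vector in $\{0,1\}^m$, where $m=O(n^\kappa)$ counts the clauses with at most $\kappa$ literals, including the empty clause. For a bit string $u$, let $\langle u\rangle$ be the vector with entries $2u_i-1$.

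The parameters $\kappa,\epsilon,a,c$ are constants, and $a,c$ are positive integers. Factors $\mathrm{poly}(n)$ and the meaning of "large $n$" may depend on them. The notation $\widetilde O$ hides polylogarithmic factors.

### B. The transformer

Tokens are strings in $\{0,1\}^\ell$, and the embedding table is a map $E:\{0,1\}^\ell\to\mathbb R^d$. Numbers have polylogarithmically many bits. Position $i$ starts with the embedding $x_i$ of its token. Each of the $k$ layers has its own matrices $W_q,W_k,W_v$ and token-wise map $F$, and performs

$$
x_i\leftarrow F\Big(x_i+\sum_{j\le i}p_{ij}W_vx_j\Big),\qquad
p_{ij}=\frac{e^{(W_qx_i)\cdot(W_kx_j)}}{\sum_{j'\le i}e^{(W_qx_i)\cdot(W_kx_{j'})}}. \tag{1}
$$

The map $F$ may contain layer normalization, a feed-forward network, or a table lookup as in a memory layer [25]. Let $t_F$ bound the classical time for all token-wise operations at one position and layer, including the products with the three matrices.

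Let $\mathrm{tok}(x)\in\{0,1\}^\ell$ record which of the first $\ell$ coordinates of $x$ are positive. The next token is $\mathrm{tok}$ of the final vector at the last position. This is greedy decoding when token $u$ has the output vector $\langle u\rangle$.

A run is *$\eta$-accurate* if each attention sum in Eq. (1) is replaced by a vector within $\ell_\infty$ distance $\eta\max_{j\le i}\|W_vx_j\|_\infty$ of it.

### C. Quantum procedures

Circuits use a fixed finite universal gate set that is closed under inverses and contains NOT, Toffoli and Hadamard. They also use *random-access gates*, which swap a given qubit with the array cell named by an address register. An input table $H$ is read by the gate $|u,z\rangle\mapsto|u,z\oplus H(u)\rangle$. Time is the total number of gates.

**Hypothesis** (Non-uniform QSETH). *For every $\delta>0$ there is a $\kappa$ such that no family of such circuits, with $O(2^{(1-\delta)n/2})$ gates and qubits, decides $\kappa$-SAT on $n$ variables with bounded error.*

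This is the hypothesis of Ref. [9], stated for circuit families. We use four standard facts.

**(Q1)** A circuit with $t$ gates on $N^{O(1)}$ qubits can be executed or inverted from a description stored in memory, coherently, in time $t\,\mathrm{poly}(n)$. One fetches each instruction and its operands with random-access gates.

**(Q2)** Suppose that a circuit accepts with probability either $0$ or at least $p$. Then $O(p^{-1/2})$ uses of the circuit, its inverse and the reflection about its initial state decide which case holds, with one-sided bounded error [19].

**(Q3)** Let $V$ be unitary, let $\Pi,\Pi'$ be projectors, and let $q$ be odd. Alternating $q$ uses of $V$ and $V^\dagger$ with reflections about the two projectors replaces each singular value $s$ of $\Pi'V\Pi$ by $\pm\sin(q\arcsin s)$, with the same singular vectors [20].

**(Q4)** Suppose that $K$ unit vectors each have a preparation circuit with at most $S$ gates and qubits, and that their average has norm $\Omega(\nu)$. Then the normalized average can be prepared to error $\nu/8$, up to a global phase, with $\mathrm{poly}(K,S,1/\nu)$ gates and qubits [19, 21].

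We also use the isolation lemma.

**Lemma S1** (Isolation [22]). *For every $\kappa_0$ and $\gamma>0$ there are a $\kappa$ and a randomized polynomial-time map from $\kappa_0$-CNFs to $\kappa$-CNFs on the same $n$ variables with the following properties. Unsatisfiable formulas stay unsatisfiable. A satisfiable formula is mapped to one with exactly one solution with probability $\Omega(2^{-\gamma n})$.*

## II. Problem formulations

**Problem 1** (Generation). Given access to a transformer and a prompt, output the first $T$ tokens generated by some $\eta$-accurate run, with probability at least $2/3$.

**Problem 2** (Chain). Let $\mathcal D$ be a distribution on formulas with exactly one solution. For $j=1,\dots,L$, draw independently a formula $\varphi_j\sim\mathcal D$ and a uniform tag $r_j\in\{0,1\}^\rho$. Let $w_j$ be the solution of $\varphi_j$. Define the addresses $u_0=(0,0^\rho,0^n)$ and $u_j=(j,r_j,w_j)$, and the table

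$$
H(u_{j-1})=(1,r_j,\varphi_j)\quad(1\le j\le L),\qquad H=0\ \text{elsewhere}.
$$

Given access to $H$, output $r_L$.

The following notion describes what a short segment of a long computation can do.

**Definition S1** (Tester). A *$(\tau,S)$-tester* consists of a state and a circuit. The state is a unit vector $\sigma$ on at most $S$ memory qubits, prepared by at most $S$ gates. The circuit has at most $\tau$ gates, is controlled by a formula $\varphi$, and acts on the memory and at most $\tau$ ancillas. Let $A_\varphi$ be the operator on the memory obtained by taking the ancillas to be zero at input and output. We require $A_\varphi=0$ whenever $\varphi$ is unsatisfiable.

**Definition S2** (Hard distribution). A distribution $\mathcal D$ on formulas with exactly one solution is *$(\epsilon,c)$-hard* if, for all $\tau$, every $(\tau,N^c)$-tester satisfies

$$
\mathbb E_{\varphi\sim\mathcal D}\|A_\varphi\sigma\|^2\le\tau^2N^{\epsilon-1}. \tag{2}
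$$

## III. Main results

### A. Hard distributions

**Theorem S1.** *Assume non-uniform QSETH. For every $\epsilon\in(0,1)$ and $c$ there is a $\kappa$ such that an $(\epsilon,c)$-hard distribution exists for infinitely many $n$.*

*Proof.* Put $\delta=\epsilon/(2c+10)$. Let $\kappa_0$ be given by the hypothesis for $\delta/3$, and let $\kappa$ be given by Lemma S1 for $\kappa_0$ and $\gamma=\delta/2$. Suppose that for all large $n$ there is no hard distribution. We construct circuits for $\kappa_0$-SAT that contradict the hypothesis.

*A short list of testers.* A tester that violates Eq. (2) has $\tau<N^{(1-\epsilon)/2}$, and there are finitely many testers with this bound on $\tau$. Consider the game between these testers and the uniquely satisfiable formulas, with payoff $\|A_\varphi\sigma\|^2/\tau^2\in[0,1]$. By the minimax theorem, some distribution on testers has expected payoff at least $N^{\epsilon-1}$ against every such formula.

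Draw $N^2$ testers from this distribution. For a fixed formula, the Chernoff bound shows that their average payoff is below $N^{\epsilon-1}/2$ with probability at most $e^{-N/8}$. There are at most $2^m$ formulas, so one list has average payoff at least $N^{\epsilon-1}/2$ against all of them. We build this list into the circuit.

Divide the list into at most $n$ classes, according to the power of two $t$ with $t/2<\tau\le t$. For each uniquely satisfiable $\varphi$, some class $t$ satisfies

$$
\frac1{N^2}\sum_{\text{testers in class }t}\|A_\varphi\sigma\|^2\ \ge\ \frac{t^2N^{\epsilon-1}}{8n}. \tag{3}
$$

*Inner amplification.* Let $\Psi$ be a $\kappa$-CNF on $n'$ variables with at most one solution. Set

$$
n=\lfloor n'/(2c+10)\rfloor,\qquad M=2^{n'-n}\ge N^{2c+9}.
$$

Each assignment $x$ to the first $n'-n$ variables leaves a formula $\Psi_x$ on $n$ variables.

Fix a tester in class $t$. Let $V$ prepare the uniform superposition over $x$, compute $\Psi_x$, run the tester's circuit, and uncompute $\Psi_x$. Let $\Pi'$ require the ancillas to be zero, and let $\Pi$ also require $x=0$. Neither projector involves the memory.

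If $\Psi$ is unsatisfiable, then $\Pi'V\Pi=0$. Otherwise exactly one restriction $\varphi=\Psi_{x^*}$ is satisfiable, it has one solution, and

$$
\Pi'V\Pi=M^{-1/2}\,|x^*\rangle\langle0|\otimes A_\varphi .
$$

Apply (Q3) with an odd $q\in[\sqrt M/3,\sqrt M]$. For $s\in[0,1]$, the angle $q\arcsin(s/\sqrt M)$ lies in $[s/3,\pi/2]$, so its sine is at least $s/5$. Start from $\sigma$ and accept on the outcome $\Pi'$. This accepts with probability at least $\|A_\varphi\sigma\|^2/25$ if $\Psi$ is satisfiable, and never accepts otherwise. It uses one copy of $\sigma$.

*Outer amplification.* For each $t$, choose a tester uniformly from the list, reject if it is not in class $t$, and otherwise run the procedure above. By (Q1), this takes

$$
(\sqrt M\,t+N^{c+3})\,\mathrm{poly}(n)=\sqrt M\,t\,\mathrm{poly}(n)
$$

gates. The term $N^{c+3}$ pays for writing down the list, preparing $\sigma$, and reflecting about the entire initial state.

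By Eq. (3) and (Q2), it suffices to use $O(\sqrt{nN^{1-\epsilon}}/t)$ rounds for class $t$. Trying all classes decides $\Psi$, with one-sided error, in time

$$
\sqrt{MN^{1-\epsilon}}\,\mathrm{poly}(n)=2^{(1-\delta)n'/2}\,\mathrm{poly}(n').
$$

Finally, precede this circuit by the map of Lemma S1 and apply (Q2) once more. This decides $\kappa_0$-SAT with $2^{(1-\delta/2)n'/2}\,\mathrm{poly}(n')$ gates and qubits, contrary to the choice of $\kappa_0$. ∎

### B. Composition of quantum running times

The next theorem is unconditional. Together with Theorem S1 it gives Theorem 2.

**Theorem S2** (Composition). *For every $a$ there is a $c$ such that the following holds for all $\kappa$, all $\epsilon\in(0,1/6)$ and all large $n$. Let $\mathcal D$ be $(\epsilon,c)$-hard, let $2\le L\le N^a$, and let $\rho=2(a+1)n+4$. Consider a circuit on at most $N^a$ qubits that applies at most $N^a$ gates without reading $H$, and then at most $LN^{1/2-3\epsilon}$ further gates. This circuit solves Problem 2 with probability $o(1)$.*

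Fix such a circuit. Let $\psi_0$ be its state after preprocessing, and let $G_1,G_2,\dots$ be its remaining gates. A *segment* is a product of consecutive gates. Put

$$
R=N^{1/2-\epsilon},\qquad \nu=N^{-a-1},
$$

so that $2\cdot2^{-\rho/2}=\nu/2$.

Write $\omega_j=(r_j,\varphi_j)$ and $\omega=(\omega_1,\dots,\omega_L)$. We regard states as vector-valued functions of $\omega$, with the norm $\|\psi\|^2=\mathbb E_\omega\|\psi(\omega)\|^2$. Gates act pointwise and are unitary on this space. Define

$$
P_{\le j}\psi=\mathbb E[\psi\mid\omega_1,\dots,\omega_j],\qquad P_{>j}=I-P_{\le j}.
$$

The operators $P_{\le j}$ are increasing orthogonal projectors, and $P_{\le j}=I$ for $j\ge L$.

Hardness applies only to states that can be prepared, so we keep track of this property. Let $\mathcal S_t$ consist of the vectors

$$
\pm\,G_t(\omega^{(t)})\cdots G_1(\omega^{(1)})\psi_0,
$$

in which different gates may use different tables. Call $\psi$ *admissible at time $t$* if all its values lie in the convex hull of $\mathcal S_t$. The definition gives three properties.

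- An admissible function has norm at most $1$.
- If $\psi$ is admissible, then so are $P_{\le j}\psi$ and $\frac12(P_{\le i}-P_{\le j})\psi$.
- A segment maps functions admissible at its start to functions admissible at its end.

**Lemma S2** (Preparation). *There is a $c'$, depending only on $a$, with the following property. For every $v$ in the convex hull of $\mathcal S_t$, some unit vector $\sigma$, preparable up to a phase with $N^{c'}$ gates and qubits, satisfies*

$$
\big\|\,v\otimes|0\rangle-\|v\|\,\sigma\big\|\le\nu/4 .
$$

*Proof.* A fixed table has $L$ nonzero entries, so a query to it can be built from $L\,\mathrm{poly}(n)$ gates. For large $n$, each element of $\mathcal S_t$ therefore has a circuit with at most $N^{2a+1}$ gates and qubits.

If $\|v\|\le\nu/8$, any $\sigma$ will do. Otherwise, write $v$ as the mean of a distribution on $\mathcal S_t$. An average of $K$ independent samples has mean squared error at most $1/K$. Hence some average $v'$ of $\lceil(32/\nu)^2\rceil$ elements has $\|v-v'\|\le\nu/32$. It follows that $\|v'\|\ge3\nu/32$, and that $\|v\|\,v'/\|v'\|$ is within $\nu/16$ of $v$. Now apply (Q4). ∎

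We take $c=c'+a+2$.

**Lemma S3** (One link). *Let $U$ be a segment of at most $\tau$ gates, where $\tau\ge1$. Let $\psi=P_{\le j}\psi$ be admissible at its start. Then*

$$
\|P_{>j+1}U\psi\|\le\frac\tau R\,\|\psi\|+\tau\nu. \tag{4}
$$

*If $U$ has at most one gate, then $\|P_{>j+1}U\psi\|\le\nu$.*

*Proof.* We may assume $j+1<L$. Let $U'$ be the segment run with the entry at $u_{j+1}$ erased. Let $U''$ be the segment run with the entries at all $u_i$, $i\ge j+1$, erased. The function $U''\psi$ depends only on $\omega_1,\dots,\omega_{j+1}$. Therefore

$$
\|P_{>j+1}U\psi\|\le\|(U-U')\psi\|+\|(U'-U'')\psi\|. \tag{5}
$$

For the second term we use the hybrid argument [23]. The two tables differ only at addresses $u_i$ with $i\ge j+2$. Every intermediate state of $U''\psi$ is independent of the tags in these addresses. A fixed address $(i,r,w)$ has $r=r_i$ with probability $2^{-\rho}$. Each query therefore contributes at most $2\cdot2^{-\rho/2}=\nu/2$, and the second term is at most $\tau\nu/2$.

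If $U$ is a single gate, the same argument compares $U$ directly with $U''$, because $\psi$ is also independent of $r_{j+1}$. This proves the last statement of the lemma.

For the first term, fix all the randomness except $\varphi=\varphi_{j+1}$. Then $v=\psi(\omega)$ is a fixed vector. We extend $U$ and $U'$ to arbitrary formulas $\varphi$ as follows. Both return $(1,r_{j+1},\varphi)$ at the address $u_j$. At an address $(j+1,r_{j+1},w)$, the segment $U$ returns $(1,r_{j+2},\varphi_{j+2})$ if $w$ satisfies $\varphi$, and zero otherwise. The segment $U'$ returns zero at all these addresses. All other entries are fixed and are stored in an additional memory array.

Each query can now be answered in time $\mathrm{poly}(n)$ without knowing a solution of $\varphi$. One ancilla that selects between the two runs gives a circuit with $\tau\,\mathrm{poly}(n)$ gates whose block is

$$
A_\varphi=\tfrac12(U-U').
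$$

If $\varphi$ is unsatisfiable, the two runs are the same operator, whatever the array contains. Hence $A_\varphi=0$. With the state of Lemma S2 and the filled array, we have a $(\tau\,\mathrm{poly}(n),N^c)$-tester. Equation (2) gives, for large $n$,

$$
\big(\mathbb E_\varphi\|(U-U')v\|^2\big)^{1/2}
\le 2\|v\|\,\tau\,\mathrm{poly}(n)\,N^{(\epsilon-1)/2}+\frac\nu2
\le\frac\tau R\,\|v\|+\frac\nu2 .
$$

Take the $L^2$ norm over the randomness that was fixed, and substitute into Eq. (5). ∎

Let $\mathcal P(b,p,C)$ denote the following statement. For every power of two $\tau\le R$, every segment $U$ of at most $\tau$ gates, every $j$, and every $\psi=P_{\le j}\psi$ admissible at the start of $U$,

$$
\|P_{>j+b}U\psi\|\le(\tau/R)^p\,\|\psi\|+C\tau\nu .
$$

Lemma S3 proves $\mathcal P(1,1,1)$.

**Lemma S4** (Squaring). *For integers $b,p,C\ge1$ and $n\ge4$, the statement $\mathcal P(b,p,C)$ implies $\mathcal P(nb,2p,nC)$.*

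*Proof.* For $2^i\le R$, put

$$
B_i=(i+1)b,\qquad g_i=(2^i/R)^p\le1,\qquad e_i=\big(1+\tfrac32Ci\big)2^i\nu .
$$

We prove by induction on $i$ that

$$
\|P_{>j+B_i}U\psi\|\le g_i^2\,\|\psi\|+e_i \tag{6}
$$

for all segments of at most $2^i$ gates, all $j$, and all admissible $\psi=P_{\le j}\psi$. The case $i=0$ is the last statement of Lemma S3.

For the inductive step, write $U=U_2U_1$, where each factor has at most $2^i$ gates. Split $\chi=U_1\psi$ into

$$
\chi_1=P_{\le j+b}\,\chi,\qquad
\chi_2=(P_{\le j+B_i}-P_{\le j+b})\chi,\qquad
\chi_3=P_{>j+B_i}\,\chi .
$$

Let $Q=P_{>j+B_{i+1}}$, and note that $B_{i+1}=B_i+b$.

The function $\chi_1$ is admissible and depends only on the first $j+b$ links. The induction hypothesis for $U_2$ gives

$$
\|QU_2\chi_1\|\le g_i^2\|\psi\|+e_i .
$$

The induction hypothesis for $U_1$ gives

$$
\|QU_2\chi_3\|\le\|\chi_3\|\le g_i^2\|\psi\|+e_i .
$$

For the middle part we use $\mathcal P(b,p,C)$ twice. Applied to $U_1$, it gives

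$$
\|\chi_2\|\le\|P_{>j+b}\,\chi\|\le g_i\|\psi\|+C2^i\nu .
$$

The function $\chi_2/2$ is admissible and depends only on the first $j+B_i$ links. Applied to $U_2$ and this function, the statement gives

$$
\|QU_2\chi_2\|\le g_i\|\chi_2\|+2C2^i\nu\le g_i^2\|\psi\|+3C2^i\nu .
$$

The three parts add up to at most $3g_i^2\|\psi\|+2e_i+3C2^i\nu$. Since $3g_i^2\le4^pg_i^2=g_{i+1}^2$ and $2e_i+3C2^i\nu=e_{i+1}$, Eq. (6) follows.

Finally, $i\le n/2$. Hence $B_i\le nb$ and $e_i\le nC2^i\nu$. ∎

*Proof of Theorem S2.* Choose an integer $s$ with $\epsilon2^s\ge a+1$, and put $B=n^s$. Applying Lemma S4 $s$ times gives $\mathcal P(B,2^s,B)$. Let $\tau$ be the largest power of two not exceeding $RN^{-\epsilon}$. We show that the final state is within $o(1)$ of a function that does not depend on $\omega_L$.

If $L<N^{\epsilon/2}$, then for large $n$ all the gates after preprocessing form one segment of length at most $\tau$. The claim follows from Eq. (4) with $j=0$, because $L\ge2$.

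Otherwise, divide these gates into $q\le2LN^{-\epsilon}+1$ segments $U_1,\dots,U_q$ of length at most $\tau$. For large $n$ we have $qB<L$. Define

$$
\psi_i=P_{\le iB}\,U_i\psi_{i-1}.
$$

Each $\psi_i$ is admissible, and $\psi_q$ does not depend on $\omega_L$. By $\mathcal P(B,2^s,B)$ and unitarity, the distance between $\psi_q$ and the true final state is at most

$$
q\big(N^{-\epsilon2^s}+B\tau\nu\big)\le LN^{-a-1}+L\sqrt N\,N^{-a-1}=o(1).
$$

Now consider the projector onto the event that the output equals $r_L$. It maps a function of norm at most $1$ that is independent of $r_L$ to a function of norm at most $2^{-\rho/2}$. The success probability is therefore at most $(2^{-\rho/2}+o(1))^2=o(1)$. ∎

### C. Autoregressive generation

**Theorem S3** (Cost of generation). *Assume non-uniform QSETH. For every $\epsilon>0$ and $a$ there is a $\kappa$ such that the following holds for infinitely many $N$. Let $T\le N$ and $2\le kT\le N^a$. There are a fixed prompt of $N+1$ tokens and a distribution on $k$-layer transformers, differing only in the table $E$, such that:*

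1. *The width is $O(\log^\kappa N)$, the vocabulary has size $N^{O(a)}$, and all parameters are integers of magnitude $O(\log N)$.*
2. *The token-wise map is the identity in the last layer and $E\circ\mathrm{tok}$ in the others.*
3. *All $1/4$-accurate runs of a given model generate the same $T$ tokens.*
4. *Every circuit on at most $N^a$ qubits that applies at most $N^a$ gates without reading $E$, and then at most $kTN^{1/2-\epsilon}$ further gates, outputs the $T$-th token with probability $o(1)$.*

*Proof.* We may assume $\epsilon<1/2$. Use Theorems S1 and S2 with $a+1$ and $\epsilon/4$ in place of $a$ and $\epsilon$, and draw a chain of length $L=kT$.

*The model.* A token consists of one flag bit followed by a chain address. The prompt lists the $N$ *assignment tokens* $(0,0,0^\rho,w)$, for $w\in\{0,1\}^n$, and then the token $(1,u_0)$.

An embedding has three blocks: a name in $\mathbb R^\ell$, a key in $\mathbb R^{m+1}$, and a query in $\mathbb R^{m+1}$. Let $\mathrm{viol}(w)\in\{0,1\}^m$ indicate the clauses that $w$ violates, and put $\beta=n+3$. Define

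$$
\begin{aligned}
E(0,0,0^\rho,w)&=\big(\,2\langle0,0,0^\rho,w\rangle\,;\ (\mathrm{viol}(w),0)\,;\ 0\,\big),\\
E(1,u_{j-1})=y_j&:=\big(\,(2\langle1,j,r_j\rangle,0^n)\,;\ (0^m,1)\,;\ -\beta(\varphi_j,1)\,\big)
\end{aligned}
$$

for $1\le j\le L$. All other rows are zero.

In every layer, $W_q$ and $W_k$ move the query and key blocks into a common set of coordinates. The matrix $W_v$ halves the last $n$ coordinates of the name and erases everything else. The value vector of an assignment is thus $\langle w\rangle$, and that of $y_j$ is zero. The token-wise maps are those of item 2. This establishes items 1 and 2.

*One layer.* Suppose that, at the input of a layer, the first $N$ positions hold their embeddings and each later position holds some $y_j$. At an assignment position, the attention sum and its error change each name coordinate by at most $5/4$. The signs are preserved, so $E\circ\mathrm{tok}$ restores the embedding.

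Consider a position that holds $y_j$. Its score against an assignment $w$ is $-\beta$ times the number of clauses of $\varphi_j$ that $w$ violates. Its score against any $y_i$ is $-\beta$. Exactly one score is zero, namely that of $w_j$, and there are at most $2N$ positions. The attention weight of $w_j$ is therefore at least

$$
\frac1{1+2Ne^{-\beta}}\ge\frac78 .
$$

The attention sum is within $1/4$ of $\langle w_j\rangle$ in each of the last $n$ name coordinates, and within $1/2$ after the permitted error. The other name coordinates keep their signs. After the residual connection, $\mathrm{tok}$ therefore returns $(1,j,r_j,w_j)=(1,u_j)$.

By induction, each layer advances the current position by one link. The $t$-th generated token is $(1,u_{kt})$ in every $1/4$-accurate run. This proves item 3.

*The lower bound.* The $T$-th token contains $r_L$. A query to $E$ can be simulated by two queries to $H$ and $\mathrm{poly}(n)$ gates. Queries to the prompt and the weights cost $\mathrm{poly}(n)$ gates. A circuit as in item 4 thus gives a circuit for the chain with at most $LN^{1/2-3\epsilon/4}$ gates after preprocessing. Theorem S2 completes the proof. ∎

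**Remark S1** (Sampling). Suppose that the next token $u$ is drawn with probability proportional to $\exp(2n\,\langle u\rangle\cdot x)$, where $x$ is the final name block. Its bits are then independent. Every coordinate of $x$ has magnitude at least $1/2$, so each bit differs from greedy decoding with probability at most $e^{-2n}$. The sampled text equals the greedy text with probability $1-o(1)$. Hence the lower bound also holds for sampling within total variation distance $1/2$.

**Remark S2** (Layer normalization). Replace each vector $x$ by $(x,-x)$. After the residual connection, the mean of the coordinates is then at most $1/4$ in magnitude, including the permitted error. Centering and positive rescaling preserve the signs of the name. Layer normalization can therefore be placed after the residual connection, as in Ref. [6].

### D. Streaming attention

Here the algorithm runs a stored program, may measure, and may decide adaptively how long to spend on each token. Its program and memory occupy at most $N^a$ qubits.

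**Theorem S4** (Streaming). *Assume non-uniform QSETH. For every $\epsilon>0$ and $a$ there are a $\kappa$ and, for infinitely many $N$, an attention head of width $O(\log^\kappa N)$ with the following property. Suppose that an algorithm preprocesses $N$ input vectors in time $N^a$. It then receives $N$ more, and returns each attention output before receiving the next vector. Suppose that on every input, with probability at least $2/3$, all its outputs are $1/4$-accurate. Then the worst-case total time of the second phase is at least $N^{3/2-\epsilon}$.*

*Proof.* We may assume $\epsilon<1$. Let $\mathcal T$ be the total time. We may also assume $N\le\mathcal T\le N^{3/2}$.

Use the head of Theorem S3, with the assignment embeddings as the first $N$ vectors. Then supply $y_1,\dots,y_N$, with zero tags and independent formulas from an $(\epsilon,c)$-hard distribution. Here $c$ is large in terms of $a$. As shown above, the signs of an accurate output reveal the solution of the current formula.

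In any execution, at most $N/3$ rounds take more than $3\mathcal T/N$ steps. Hence there is a round whose answer is both accurate and returned within this time with probability at least $1/3$. Fix the earlier formulas so that this remains true.

Let $\sigma$ be the state at the start of that round, with all measurements deferred. It can be prepared with $N^c$ gates and qubits. Run the algorithm from $\sigma$ on a formula $\varphi$ for $\lceil3\mathcal T/N\rceil$ steps, and accept only if the signs of its output satisfy $\varphi$. By (Q1) this is a tester of time $(\mathcal T/N)\,\mathrm{poly}(n)$. Equation (2) gives

$$
\tfrac13\le(\mathcal T/N)^2\,\mathrm{poly}(n)\,N^{\epsilon-1},
$$

so $\mathcal T\ge N^{3/2-\epsilon}$ for large $N$. ∎

## IV. Discussion of the quantum advantage

The two results below follow from standard methods. We include them so that the upper and lower bounds refer to the same problem.

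### A. Quantum algorithm

**Theorem S5.** *For a prompt of length $O(N)$ and $T\le N$, Problem 1 can be solved in quantum time*

$$
\widetilde O\big(kN^{3/2}d/\eta^2+kN\,t_F\big),
$$

*with no restriction on the attention scores. The algorithm processes the tokens in order.*

*Proof.* Store the keys and values of every layer in random-access memory. At a given position and layer, a score $z_j$ can be computed reversibly in time $\widetilde O(d)$. Find the largest score $z^*$ with $\widetilde O(\sqrt N)$ evaluations [24].

Prepare a uniform superposition over $j$ and set a flag with amplitude $e^{(z_j-z^*)/2}$. The flag is set with probability $\Omega(1/N)$, and conditioned on it, $j$ has the attention distribution. Amplitude amplification [19] thus gives one sample in expected time $\widetilde O(\sqrt N d)$.

Average the value vectors of $O(\eta^{-2}\log(kNd))$ samples. By Hoeffding's inequality and a union bound, all $O(kN)$ attention sums are $\eta$-accurate with probability at least $0.9$. Failures of maximum finding and rounding errors are made negligible at logarithmic cost. Stop the algorithm at ten times its expected running time. ∎

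The models of Theorem S3 have polylogarithmic $d$ and $t_F$. For $T=N$, the two bounds therefore agree up to a factor $\widetilde O(N^\epsilon)$.

### B. Classical randomized algorithms

Randomized SETH states that for every $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT has no bounded-error classical algorithm of time $O(2^{(1-\delta)n})$.

**Theorem S6.** *Assume randomized SETH, and let $\epsilon>0$. No classical algorithm solves Problem 1 in time $N^{2-\epsilon}$ for $k=1$, $\eta=1/4$, $T=N$, a prompt of length $N+1$, polylogarithmic width and a polynomial vocabulary.*

*Proof.* We follow the reduction of Ref. [18]. Take a $\kappa$-CNF on $2n$ variables with at most one solution. Let $\varphi_1,\dots,\varphi_N$ be its restrictions under the assignments to the first $n$ variables.

Use the model of Theorem S3 with zero tags, but set $E(1,j-1,0^\rho,w)=y_j$ for every $w$. Rows of this table can be computed on demand in time $\mathrm{poly}(n)$. In any $1/4$-accurate run, the $j$-th generated token has the form $(1,j,0^\rho,w)$, and $w$ satisfies $\varphi_j$ whenever $\varphi_j$ is satisfiable.

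Checking the $N$ tokens would therefore decide the formula in time $2^{(2-\epsilon)n}\,\mathrm{poly}(n)$. By Lemma S1 with $\gamma=\epsilon/4$ and repetition, this contradicts randomized SETH. ∎
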